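\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\newcommand\bY{\boldsymbol Y}
\newcommand\bxi{\boldsymbol\xi}
\newcommand\bt{\boldsymbol\theta}
\newcommand\ba{\boldsymbol a}
\newcommand\bg{\boldsymbol g}
\newcommand\bff{\boldsymbol f}
\newcommand\bom{\boldsymbol\omega}
\newcommand\E{\mathbf E}
\newcommand\D{\mathcal D_0}
\newcommand\KL{D_{\rm KL}}
\newcommand\Var{{\rm Var}_{\widehat\pi}}
\renewcommand\hat{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The exact temperature threshold for denoising by exponential weights under gamma noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For gamma noise of variance $\sigma^2$ and scale $b$, a theorem of Dalalyan gives a sharp oracle inequality for the exponentially weighted aggregate at temperatures above $4\sigma^2+2b\D$, where $\D$ bounds the sup-norm diameter of the prior. When the shape parameter is at least one, we find the smallest temperature at which this inequality holds for all dimensions, signals and such priors. It equals the Gaussian value $4\sigma^2$ as long as $\D\le\sigma^2/b$, and then follows an explicit curve asymptotic to $2b\D$. Our lower bound applies to any iid noise with exponential moments, and is also attained by Gumbel noise. The upper bound extends to sums of gamma variables of shape at least one, such as Laplace noise.
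\end{abstract}

\section{Introduction}

Suppose that a signal $\bt^*\in\mathbb R^n$ is to be recovered from $\bY=\bt^*+\bxi$, where the noise $\bxi$ has independent centered entries. Given a prior $\pi_0$ on $\mathbb R^n$ and a temperature $\beta>0$, the exponentially weighted aggregate (EWA) is
\[
\hat\bt=\int\bt\,\hat\pi(d\bt),\qquad
\hat\pi(d\bt)\propto e^{-\|\bY-\bt\|^2/\beta}\,\pi_0(d\bt).
\]
Its basic guarantee is the sharp oracle inequality
\begin{equation}\label{oi}
\E\|\hat\bt-\bt^*\|^2\le\mathcal R:=\inf_\pi\Big\{\int\|\bt-\bt^*\|^2\,\pi(d\bt)+\beta\KL(\pi\|\pi_0)\Big\}.
\end{equation}
For the uniform prior on a dictionary $\{\bt_1,\dots,\bt_m\}$, it implies
\begin{equation}\label{ms}
\E\|\hat\bt-\bt^*\|^2\le\min_j\|\bt_j-\bt^*\|^2+\beta\log m.
\end{equation}
Both bounds improve as $\beta$ decreases, so one would like to know the smallest temperature at which they are true.

For Gaussian noise of variance $\sigma^2$, the condition $\beta\ge4\sigma^2$ suffices \citep{LB}. \citet{DT} extended this result to noise with a bounded Stein kernel, and treated other distributions by adding a dummy noise vector. Refining the latter method, \citet{D} obtained the sufficient condition
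\begin{equation}\label{dal}
\beta\ge2v'(0)+2b(0)\D ,
\end{equation}
which also covers asymmetric noise. Here $\D$ bounds the sup-norm diameter of the support of $\pi_0$, and $v,b$ are the Bernstein parameters of the dummy noise. Negative results for EWA at low temperatures or in deviation are due to \citet{LM} and \citet{DRZ}. In random design, \citet{HRW} recently proved optimality in expectation at large constant temperatures. These works do not locate the threshold for \eqref{oi}, nor do they tell whether the diameter term in \eqref{dal} is needed.

We settle both questions for centered gamma noise with shape $k\ge1$, scale $b$ and variance $\sigma^2=kb^2$. In this case \eqref{dal} reads $\beta\ge4\sigma^2+2b\D$. We show that each of \eqref{oi} and \eqref{ms} holds for all dimensions, signals and priors of diameter at most $\D$ if and only if
\begin{equation}\label{B}
\beta\ge\sigma^2B\Big(\frac{b\D}{\sigma^2}\Big),\qquad
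B(d)=\sup_{0<x<1}\frac{4d}{d(1-x)+2+2x^{-1}(1-x)\log(1-x)} .
\end{equation}
The function $B$ equals $4$ on $(0,1]$ and is larger afterwards. Thus the diameter has no cost up to a critical value, which turns out to be set by the skewness of the noise.

\paragraph{Notation} The diameter of a prior is the sup-norm diameter of its support. Throughout, $\D>0$ and $r=2\D/\beta$. For iid noise with a given distribution, an inequality \emph{holds uniformly} if it holds for all $n$, all $\bt^*$ and all priors of diameter at most $\D$ (uniform ones in the case of \eqref{ms}). We write $\Var(\bt)=\int\|\bt-\hat\bt\|^2\hat\pi(d\bt)$, $x^+=\max(x,0)$ and
\[
J(x)=\frac{x}{1-x}+\log(1-x)\ge0,\qquad x<1.
\]

\section{Main results}

We state a necessary condition and then its converse. Their proofs occupy Sections~\ref{sec:low} and~\ref{sec:up}. As in \citep{D}, we keep track of the posterior variance and study, for $c>0$, the inequality
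\begin{equation}\label{oic}
\E\|\hat\bt-\bt^*\|^2\le\mathcal R+\Big(\frac{4c}{\beta}-1\Big)\E[\Var(\bt)].
\end{equation}
Inequality \eqref{oi} is the case $c=\beta/4$.

\begin{theorem}\label{low}
Let the $\xi_i$ be iid, centered and nondegenerate. Assume that $\Lambda(\lambda)=\log\E e^{\lambda\xi_1}$ is finite near the origin. Let $U$ be the interior of $\{\Lambda<\infty\}$ and $K(\lambda)=\lambda\Lambda'(\lambda)-\Lambda(\lambda)$.
\begin{enumerate}
\item[(a)] If \eqref{oic} holds uniformly, then
\begin{equation}\label{N}
r\big(|\Lambda'(\lambda)|-c|\lambda|\big)\le K(\lambda)\qquad\text{for all }\lambda\in U.
\end{equation}
\item[(b)] If \eqref{ms} holds uniformly, then \eqref{N} is true with $c=\beta/4$, that is,
\begin{equation}\label{star}
\beta\ge\beta^*(\D):=\sup_{\lambda\in U\setminus\{0\}}\frac{4\D|\Lambda'(\lambda)|}{\D|\lambda|+2K(\lambda)} .
\end{equation}
\end{enumerate}
\end{theorem}

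The converse concerns noise of the form
\begin{equation}\label{A}
\xi_i=\sum_{\ell\ge1}b_{i\ell}(X_{i\ell}-k_{i\ell}),\qquad
|b_{i\ell}|\le b,\qquad\sum_\ell k_{i\ell}b_{i\ell}^2\le\sigma^2,
\end{equation}
where $b,\sigma>0$ and the $X_{i\ell}$ are independent gamma variables with unit scale and shapes $k_{i\ell}\ge1$. The sums may be finite or infinite.

\begin{theorem}\label{up}
Assume \eqref{A}, and let $\pi_0$ have diameter at most $\D$. Then \eqref{oic} holds for every $\bt^*$ in each of the following cases.
\begin{enumerate}
\item[(a)] We have
\begin{equation}\label{G}
rb\Big(\frac{x}{1-x}-\frac{cx}{\sigma^2}\Big)\le J(x)\qquad\text{for all }x\in(0,1).
\end{equation}
For $c=\beta/4$, this is the same as \eqref{B}.
\item[(b)] The parameters $k_{i\ell}=k_\ell$ and $b_{i\ell}=b_\ell$ do not depend on $i$, we have $b_1=b$ and $0<b_\ell\le b/2$ for $\ell\ge2$, and the necessary condition \eqref{N} is satisfied.
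\end{enumerate}
\end{theorem}

Three comments are in order. First, write $\sigma^2=\E\xi_1^2$ in Theorem~\ref{low}. Letting $\lambda\to0$ gives $c\ge\sigma^2$ and $\beta^*(\D)\ge4\sigma^2$. The next order of the expansion shows that the temperature $4\sigma^2$ can work only if
\begin{equation}\label{skew}
\D\,|\E\xi_1^3|\le2\sigma^4 .
\end{equation}
We shall see that \eqref{skew} is also sufficient for the gamma and Gumbel noises considered below.

Second, if $\Lambda'(\lambda)\to\infty$ as $\lambda\uparrow1/b$, then $K(\lambda)\le\lambda\Lambda'(\lambda)$ yields $\beta^*(\D)\ge2b\D$. For such noise the temperature has to grow linearly with the diameter.

Finally, the proof of \eqref{dal} discards the term $\E\KL(\hat\pi\|\pi_0)$. We keep it, and bound it from below as in the information-theoretic control of selection bias \citep{RZ}. The main work is a matching lower bound on the posterior variance, which comes from log-concavity (Lemmas~\ref{sweep} and~\ref{ode}).

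\section{Application to particular noise distributions}

\subsection{Gamma noise}

Let $\xi_i=b(X_i-k)$ with $X_i$ iid gamma variables of shape $k\ge1$, and let $\sigma^2=kb^2$. This includes centered exponential noise, and centered chi-square noise with at least two degrees of freedom. With $x=b\lambda$, we have $\Lambda'(\lambda)=kbx/(1-x)$ and $K(\lambda)=kJ(x)$. Hence \eqref{N}, restricted to $\lambda>0$, is exactly \eqref{G}, and the two theorems match.

\begin{corollary}
For this noise, the following are equivalent:
\begin{enumerate}
\item[(i)] inequality \eqref{oi} holds uniformly;
\item[(ii)] inequality \eqref{ms} holds uniformly;
\item[(iii)] $\beta\ge\sigma^2B(b\D/\sigma^2)$.
\end{enumerate}
Moreover, \eqref{oic} holds uniformly if and only if \eqref{G} is true. In particular, it holds uniformly with the Gaussian constant $c=\sigma^2$ if and only if $\beta\ge4b\D$.
\end{corollary}

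The last claim follows from $J(x)=\sum_{j\ge2}(1-1/j)x^j$. The function $B$ satisfies
\begin{equation}\label{Bprop}
B(d)=4\iff d\le1,\qquad
2d\le B(d)\le\frac{2d}{1-e^{-d/2}},\qquad
B(d)\le2d+2\ \text{ for }d\ge1 .
\end{equation}
To check this, write the denominator in \eqref{B} as $d(1-x)+S(x)$, where
\[
S(x)=2\sum_{j\ge1}\frac{x^j}{j(j+1)}=x+\frac{x^2}{3}+\cdots .
\]
This gives the first claim, and $x\to1$ gives $B(d)\ge2d$. With $\epsilon=1-x$, we have $(\log\epsilon)/(1-\epsilon)\ge\log\epsilon-1$, so the denominator is at least $2+\epsilon(d-2+2\log\epsilon)\ge2-2e^{-d/2}$. Lastly, the elementary inequality
\begin{equation}\label{logw}
2\log w\ge w-1/w,\qquad0<w\le1,
\end{equation}
applied to $w=\sqrt{1-x}$, shows that the denominator is at least $dw^2+2-2w\ge2-1/d$. Thus $B(d)\le4d^2/(2d-1)\le2d+2$ for $d\ge1$.

Let us compare with \eqref{dal}. The gamma distribution is self-decomposable: $(1+\alpha)\xi_i$ is distributed as $\xi_i+\zeta_i$ with $\zeta_i$ independent of $\xi_i$. For $(1+\alpha)b|\lambda|<1$,
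\[
\log\E e^{\lambda\zeta_i}=\int_1^{1+\alpha}\frac{\sigma^2\lambda^2s}{1-b\lambda s}\,ds
\le\frac{(2\alpha+\alpha^2)\sigma^2\lambda^2}{2(1-(1+\alpha)b|\lambda|)} .
\]
With the normalization $v\lambda^2/(2(1-b|\lambda|))$ used in the proof of \citep[Theorem 1]{D}, this means $v'(0)=2\sigma^2$ and $b(0)=b$. By \eqref{Bprop}, neither factor $2$ in \eqref{dal} can be lowered. Yet \eqref{dal} is not the exact threshold for any $\D>0$, as the following values of $\beta/\sigma^2$ illustrate.
\[
\begin{array}{l|ccccc}
d=b\D/\sigma^2&0.5&1&2&4&10\\\hline
\text{condition \eqref{dal}}&5&6&8&12&24\\
\text{exact threshold (rounded)}&4&4&5.10&8.51&20.05
\end{array}
\]

Theorem~\ref{up}(a) also applies to the multiplicative model $Y_i=\theta_i^*X_i/k$, used for speckled images and averaged periodograms. If $\bt^*$ and the support of the prior lie in $[0,L]^n$, we may take $b=L/k$, $\sigma^2=L^2/k$ and $\D=L$. This is precisely the critical diameter. Thus \eqref{oi} holds for $\beta\ge4L^2/k$, whereas \eqref{dal} requires $6L^2/k$.

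\subsection{Double exponential noise}

A variable with density $(2\mu)^{-1}e^{-|x|/\mu}$ is a difference of two independent exponential variables. So \eqref{A} holds with $b=\mu$ and $\sigma^2=2\mu^2$, and the two theorems give the following.

\begin{corollary}
For iid Laplace noise with parameter $\mu$, inequality \eqref{oi} holds uniformly if $\beta\ge2\mu^2B(\D/(2\mu))$, and in particular if $\beta\ge\max(8\mu^2,\,4\mu^2+2\mu\D)$. Neither \eqref{oi} nor \eqref{ms} holds uniformly if $\beta<\max(8\mu^2,\,2\mu\D)$.
\end{corollary}

The threshold is therefore exactly $8\mu^2$ for $\D\le2\mu$, and $2\mu\D+o(1)$ as $\D\to\infty$. Corollary~5 of \citet{D} states the condition $\beta\ge4\mu^2+2\mu\D$. A factor $2$ is lost there in identifying $v$, and the argument actually yields $8\mu^2+2\mu\D$. Our result shows that the condition as printed is sufficient if and only if $\D\ge2\mu$.

\subsection{Gumbel noise}

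The centered standard Gumbel distribution is, up to sign, the noise of log-periodogram regression. It is the law of $\sum_{\ell\ge1}(X_\ell-1)/\ell$ with exponential $X_\ell$, so Theorem~\ref{up}(b) applies. Let $\zeta(\cdot)$ denote the Riemann zeta function.

\begin{corollary}
For iid centered standard Gumbel noise, each of \eqref{oi} and \eqref{ms} holds uniformly if and only if $\beta\ge\beta^*(\D)$. This threshold equals $4\sigma^2=4\zeta(2)$ if and only if $\D\le\zeta(2)^2/\zeta(3)$.
\end{corollary}

For the last claim, take $c=\sigma^2$ in \eqref{N}. Negative $\lambda$ impose nothing, since $|\Lambda'(\lambda)|\le\sigma^2|\lambda|$ there. For $0<\lambda<1$ the condition reads
\[
r\sum_{j\ge2}\zeta(j+1)\lambda^j\le\sum_{j\ge2}(1-1/j)\zeta(j)\lambda^j .
\]
The ratio $(1-1/j)\zeta(j)/\zeta(j+1)$ is about $0.68$ for $j=2$, about $0.74$ for $j=3$, and at least $3/4$ afterwards. Hence the condition is $r\le\zeta(2)/(2\zeta(3))$.

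\begin{remark}
We do not determine the exact threshold for gamma shapes below one, for Laplace noise with $\D>2\mu$, or for discrete noise. Also, Theorem~\ref{low}(b) concerns the remainder $\beta\log m$. It does not exclude a remainder $C\log m$ with $C>\beta$ at lower temperatures.
\end{remark}

\section{Proof of Theorem~\ref{low}}\label{sec:low}

\paragraph{Two candidates.} Take $\bt_0=\mathbf0$ and $\bt_1=\D\mathbf1$ in $\mathbb R^n$, with prior weights proportional to $1$ and $\epsilon>0$. Given $z\in\mathbb R$, choose a multiple $\bt^*$ of $\mathbf1$ such that
\[
\|\bt_1-\bt^*\|^2-\|\bt_0-\bt^*\|^2=\beta(z+\log\epsilon).
\]
The posterior weight of $\bt_1$ is then $w=(1+e^{z-r\mathbf1^\top\bxi})^{-1}$. Set $F(z)=\E w$, so that $F'(z)=-\E[w(1-w)]$. Since $\Var(\bt)=n\D^2w(1-w)$, we have
\begin{equation}\label{two}
\begin{aligned}
\E\|\hat\bt-\bt^*\|^2-\|\bt_0-\bt^*\|^2&=\beta(z+\log\epsilon)F(z)-\E[\Var(\bt)],\\
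\E[\Var(\bt)]&=-n\D^2F'(z).
\end{aligned}
\end{equation}
Taking $\pi=\delta_{\bt_0}$ gives $\mathcal R\le\|\bt_0-\bt^*\|^2+\beta\epsilon$. Choose $\epsilon=F(z)$. If \eqref{oic} holds uniformly, it follows that
\begin{equation}\label{diff}
\big(z+\log F(z)-1\big)F(z)\le-cnr^2F'(z)\qquad\text{for all }n\text{ and }z.
\end{equation}

\paragraph{From \eqref{diff} to \eqref{N}.} Let $\lambda\in U\cap(0,r)$ and $\tau=\lambda/r$. The function $F$ is the survival function of $r\mathbf1^\top\bxi$ plus an independent standard logistic variable. Therefore
\[
M(\tau):=\int e^{\tau z}F(z)\,dz=\Gamma(\tau)\Gamma(1-\tau)\,e^{n\Lambda(\tau r)},
\qquad-\int e^{\tau z}F'(z)\,dz=\tau M(\tau).
\]
Differentiating $\log M$ shows that the density $f(z)=e^{\tau z}F(z)/M(\tau)$ has mean $nr\Lambda'(\lambda)+O(1)$ and variance $O(n)$ as $n\to\infty$. Multiply \eqref{diff} by $e^{\tau z}/M(\tau)$ and integrate:
\[
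(1-\tau)\int zf(z)\,dz+\log M(\tau)+\int f\log f-1\le cnr^2\tau .
\]
The Gaussian density maximizes entropy for a given variance, so $\int f\log f\ge-\frac12\log n-O(1)$. Dividing by $n$ and letting $n\to\infty$, we obtain
\[
(r-\lambda)\Lambda'(\lambda)+\Lambda(\lambda)\le cr\lambda ,
\]
which is \eqref{N}. If $\lambda\in U$ and $\lambda\ge r$, convexity bounds the left side by $\Lambda(r)$. By continuity, the case already treated gives $\Lambda(r)\le cr^2\le cr\lambda$. For negative $\lambda$, use $\bt_1=-\D\mathbf1$. This proves (a).

\paragraph{Uniform priors.} For (b), it suffices to show that a failure of \eqref{diff} with $c=\beta/4$ contradicts \eqref{ms}. Since $cr^2=\D^2/\beta$, such a failure provides $n$, $z$ and, by continuity, $q\in(F(z),1)$ with
\[
A:=zF(z)+n\D^2F'(z)/\beta>q(1-\log q).
\]
Concatenate $N$ independent copies of the two-candidate problem with $\epsilon=1$. The prior is uniform on $\{\bt_0,\bt_1\}^N$ and has diameter $\D$. The posterior is a product, so by \eqref{two} the risk of EWA exceeds the loss of the zero vector by $N\beta A$.

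Now keep only the vectors with at most $qN$ nonzero blocks. Their number $m$ is at most $q^{-qN}(1+q)^N$, so $\log m\le Nq(1-\log q)$. Let $\delta$ be the posterior mass of the removed vectors. Then $\E\delta$ is the probability that a binomial variable with parameters $N$ and $F(z)$ exceeds $qN$, which is exponentially small in $N$. The removal moves $\hat\bt$ by at most $\delta\D\sqrt{nN}$, and so changes its loss by $O(N\delta)$. The regret for the reduced dictionary is thus at least $N\beta A-o(1)$. This exceeds $\beta\log m$ for large $N$. \qed

\section{Proof of Theorem~\ref{up}}\label{sec:up}

\subsection{Three lemmas}

The first lemma is the key step. Its proof follows a path obtained by discrete partial balayage \citep{GS}, a construction also known as the divisible sandpile \citep{LP}. No result of these papers is needed.

\begin{lemma}\label{sweep}
Let $\Phi$ be a smooth function on $\mathbb R^m$, $m\ge2$. Assume that the derivatives $\partial_j\Phi$ are positive, log-concave and sum to one, and that $\partial_j\partial_l\Phi<0$ for $j\ne l$. For $\ba\in[0,\infty)^m$, put
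\[
P_j(y)=\partial_j\Phi(y\ba),\qquad h_j=P_j'/P_j,\qquad V=\sum_ja_jP_j' .
\]
Then, for every $t\ge0$,
\[
V'-tV\le\sum_ja_jP_j\,h_j(h_j-t)^+ .
\]
\end{lemma}

\begin{proof}
Fix $y$, and let $H$ and $T$ be the second and third derivatives of $\Phi$ at $y\ba$. Put $\bff=H\ba$. Then $f_j=P_jh_j$, $V=\ba^\top H\ba$ and $V'=T(\ba,\ba,\ba)$. Both $H$ and $T$ vanish when one argument is a constant vector. Log-concavity of $\partial_j\Phi$ gives, for the $j$th basis vector $\boldsymbol e_j$ and any $\boldsymbol u$,
\begin{equation}\label{lc}
T(\boldsymbol e_j,\boldsymbol u,\boldsymbol u)\le(H\boldsymbol u)_j^2/P_j .
\end{equation}

Since $(H\boldsymbol u)_j=\sum_{l\ne j}|H_{jl}|(u_j-u_l)$, the kernel of $H$ consists of the constant vectors. In particular, the case $\bff=0$ is trivial, and we exclude it. The same formula gives a maximum principle: if $\boldsymbol u\ge0$ on a nonempty set $Z$ of indices and $H\boldsymbol u\ge0$ off $Z$, then $\boldsymbol u\ge0$. Consequently, for nonempty $Z$ there is a unique $\bg^Z$ with
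\[
\bg^Z=0\ \text{ on }Z,\qquad H\bg^Z=\bff^+\ \text{ off }Z.
\]
The maximum principle also shows that $\bg^Z\ge0$, and that $\bg^{Z'}\ge\bg^Z$ whenever $\emptyset\ne Z'\subset Z$.

We construct a continuous piecewise affine path $\ba(s)$, with $s$ decreasing from $1$ to $0$, along which
\[
\bom(s):=s\bff^+-H\ba(s)\ge0 .
\]
Start from $\ba(1)=\ba$. The entries of $\bom(s)$ sum to $s\sum_jf_j^+$, so its support is nonempty as long as $s>0$. Having reached $s_0>0$, let $Z$ be the support of $\bom(s_0)$ and set $\ba(s)=\ba(s_0)-(s_0-s)\bg^Z$. Then $\bom(s)$ remains zero off $Z$. Continue until one of its entries in $Z$ vanishes, which happens at the latest at $s=0$, and repeat. The support shrinks at every step, so $s=0$ is reached in at most $m$ steps.

At $s=0$ we have $\bom(0)=0$, so $\ba(0)$ is a constant vector. It is nonnegative, because the entries in the last set $Z$ have never moved. The velocity $\bg(s)=\ba'(s)$ therefore has the following properties:
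\begin{itemize}
\item each $g_j(s)$ is nonnegative and nonincreasing in $s$;
\item $\int_0^1g_j(s)\,ds\le a_j$;
\item $(H\ba(s))_j=sf_j^+$ whenever $g_j(s)\ne0$.
\end{itemize}
By monotonicity of $g_j$,
\[
0\le\int_0^13s^2g_j(s)\,ds\le\rho_j:=\int_0^12sg_j(s)\,ds\le\int_0^1g_j(s)\,ds\le a_j .
\]
Integrating along the path, and using the symmetry of $T$ together with \eqref{lc}, we get
\begin{align*}
V&=2\int_0^1\bg(s)^\top H\ba(s)\,ds=\sum_j\rho_jP_jh_j^+,\\
V'&=3\int_0^1T\big(\bg(s),\ba(s),\ba(s)\big)\,ds
\le\sum_j\frac{(f_j^+)^2}{P_j}\int_0^13s^2g_j(s)\,ds\le\sum_j\rho_jP_j(h_j^+)^2 .
\end{align*}
Thus $V'-tV\le\sum_j\rho_jP_jh_j^+(h_j^+-t)$, and the claim follows from $0\le\rho_j\le a_j$.
\end{proof}

The other two lemmas are one-dimensional. For a parameter $\gamma\ge1$, set
\[
\alpha=1/\gamma,\qquad\kappa=1+\alpha,\qquad t=1-\alpha^2,
\]
and note that $\kappa-t=\alpha\kappa$. For $x\le1$, define
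\[
\psi(x)=\alpha\kappa x-x(x-t)^+,\qquad
\phi_\gamma(x)=\frac{\psi(x)}{\kappa-x}=
\begin{cases}\alpha\kappa x/(\kappa-x),&x\le t,\\ x,&x\ge t.\end{cases}
\]

\begin{lemma}\label{ode}
Let $P$ be positive and smooth on $[0,\infty)$. Assume that $h=P'/P$ is nonincreasing with values in $[a-1,a]$, where $0\le a<1$. Define $x_0$ by $\int_0^\infty e^{-y}P(y)\,dy=P(0)/(1-x_0)$. Then
\[
\int_0^\infty e^{-\kappa y}P(y)\,\psi(h(y))\,dy\ge P(0)\,\phi_\gamma(x_0).
\]
\end{lemma}

\begin{proof}
Write $\phi=\phi_\gamma$ and let
\begin{equation}\label{xy}
x(y)=\frac{\int_y^\infty e^{-z}P(z)h(z)\,dz}{\int_y^\infty e^{-z}P(z)\,dz}
=1-\frac{e^{-y}P(y)}{\int_y^\infty e^{-z}P(z)\,dz},
\end{equation}
the second form being obtained by integration by parts. Then $x(0)=x_0$, $x'=-(1-x)(h-x)$, and $-1\le x\le h\le\min(1,1+x)$. We claim that any two numbers $x,h$ in this range satisfy
\begin{equation}\label{pt}
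\psi(h)\ge(\kappa-h)\phi(x)+\phi'(x)(1-x)(h-x).
\end{equation}
It is enough to treat $x\ne t$, since \eqref{pt} then holds at $x=t$ with either one-sided derivative. The claim implies that, almost everywhere,
\[
e^{-\kappa y}P\,\psi(h)\ge-\frac{d}{dy}\big[e^{-\kappa y}P\,\phi(x)\big].
\]
The bracket is locally Lipschitz and vanishes at infinity, so integration gives the lemma.

The left side of \eqref{pt} is concave in $h$, the right side is affine, and they agree at $h=x$. Hence we only need to check $h=\min(1,1+x)$. If $x>t$, this amounts to $\alpha\ge\alpha x+(1-x)^2$, which holds because $1-x\le\alpha^2\le\alpha$. If $x<t$, then $\phi'(x)=\alpha\kappa^2/(\kappa-x)^2$ and \eqref{pt} rearranges to
\[
h(h-t)^+\le\frac{\alpha^2\kappa^2(h-x)}{(\kappa-x)^2}.
\]
For $0\le x<t$ and $h=1$, this follows from $\kappa^2(1-x)-(\kappa-x)^2=x(t-x)\ge0$. For $x<0$ and $h=1+x$, it follows from $h(h-t)^+\le\alpha^2h^2$ and $h\le1/(1-x)\le\kappa/(\kappa-x)$.
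\end{proof}

\begin{lemma}\label{elem}
For $a\in[0,1]$ and $x<1$, let
\[
\Delta_\gamma(a,x)=a\Big(\frac{x}{1-x}-\gamma\phi_\gamma(x)\Big)-J(x).
\]
Then $\Delta_\gamma(a,x)\le0$ for $x\le t$. If $a\le1/2$, then $\Delta_1(a,\cdot)$ is nonpositive on $(-\infty,1)$ and nonincreasing on $[0,1)$.
\end{lemma}

\begin{proof}
For $x\le t$, the factor multiplying $a$ equals
\[
Q=\frac{x^2}{(1-x)(1+\gamma(1-x))}\ge0,
\]
so it suffices to show that $Q\le J(x)$. If $0\le x\le t$, put $w=\sqrt{1-x}\ge1/\gamma$. By \eqref{logw},
\[
Q\le\frac{(1-w^2)^2}{w^2(1+w)}=\frac1{w^2}-1+w-\frac1w\le\frac1{w^2}-1+2\log w=J(x).
\]
If $x<0$, use $\gamma\ge1$ and the inequality $\log(1+u)\ge2u/(2+u)$ for $u\ge0$:
\[
Q\le\frac{x^2}{(1-x)(2-x)}=\frac{x}{1-x}-\frac{2x}{2-x}\le J(x).
\]
For $\gamma=1$ we have $t=0$, and $\partial_x\Delta_1(a,x)=x(2a-1-ax)/(1-x)^2$ on $(0,1)$. This proves the second claim.
\end{proof}

\subsection{Completion of the proof}

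\paragraph{Reductions.} In case (b) we take $\sigma^2=\sum_\ell k_\ell b_\ell^2$. In both cases,
\[
c\ge\sigma^2\qquad\text{and}\qquad rb<1 .
\]
In case (a), this follows by letting $x\to0$ and $x\to1$ in \eqref{G}. In case (b), let $\lambda\to0$ and $\lambda\uparrow1/b$ in \eqref{N}, noting that the contribution of the terms $\ell\ge2$ stays bounded.

We may assume that $\pi_0$ charges finitely many points $\bt_1,\dots,\bt_m$. Indeed, $\pi_0$ is a weak limit of such priors carried by its compact support. Since $\mathcal R=-\beta\log\int e^{-\|\bt-\bt^*\|^2/\beta}\pi_0(d\bt)$, all terms of \eqref{oic} pass to the limit by bounded convergence. The case $m=1$ is trivial, so let $m\ge2$.

As in \citep{D}, we use that $\hat\pi$ minimizes $\int\|\bY-\bt\|^2\pi(d\bt)+\beta\KL(\pi\|\pi_0)$. Expanding the squares and taking expectations gives
\[
\E\|\hat\bt-\bt^*\|^2\le\mathcal R+2\E[\bxi^\top\hat\bt]-\E[\Var(\bt)]-\beta\,\E\KL(\hat\pi\|\pi_0).
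\]
It remains to prove that
\begin{equation}\label{goal}
\Omega:=\frac2\beta\E[\bxi^\top\hat\bt]-\frac{4c}{\beta^2}\E[\Var(\bt)]-\E\KL(\hat\pi\|\pi_0)\le0 .
\end{equation}
Let $p_j=\E\hat\pi(j)$, and define $x_{i\ell j}<1$ and $a_{i\ell j}\in[0,r|b_{i\ell}|]$ by
\[
\E[X_{i\ell}\,\hat\pi(j)]=\frac{k_{i\ell}\,p_j}{1-x_{i\ell j}},\qquad
a_{i\ell j}=\frac2\beta\Big(b_{i\ell}\theta_{j,i}-\min_{j'}b_{i\ell}\theta_{j',i}\Big).
\]
We bound the three terms of $\Omega$ in terms of these numbers.

\paragraph{The linear term.} Since $X_{i\ell}-k_{i\ell}$ is centered,
\begin{equation}\label{t1}
\frac2\beta\E\big[b_{i\ell}(X_{i\ell}-k_{i\ell})\hat\theta_i\big]
=k_{i\ell}\sum_jp_j\,a_{i\ell j}\frac{x_{i\ell j}}{1-x_{i\ell j}} .
\end{equation}

\paragraph{The divergence.} Let $\mathbf Q_j$ be the probability measure with density $\hat\pi(j)/p_j$ with respect to the underlying probability $\mathbf P$. Then
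\[
\E\KL(\hat\pi\|\pi_0)=\sum_jp_j\KL(\mathbf Q_j\|\mathbf P)+\KL(p\|\pi_0).
\]
Apply the Donsker--Varadhan inequality $\KL(\mathbf Q_j\|\mathbf P)\ge\E_{\mathbf Q_j}W-\log\E e^W$ to $W=\sum_i\sum_{\ell\le L}x_{i\ell j}X_{i\ell}$. By independence, for every $L$,
\begin{equation}\label{t2}
\E\KL(\hat\pi\|\pi_0)\ge\sum_{i,j}p_j\sum_{\ell\le L}k_{i\ell}J(x_{i\ell j}).
\end{equation}

\paragraph{The posterior variance.} For $\boldsymbol\eta\in\mathbb R^m$, let $\Phi(\boldsymbol\eta)=\E\log\sum_j\hat\pi(j)e^{\eta_j}$. This function is smooth, with
\[
\partial_j\Phi=\E w_j,\qquad\partial_j\partial_l\Phi=-\E[w_jw_l]\ \ (j\ne l),
\qquad w_j=\frac{\hat\pi(j)e^{\eta_j}}{\sum_l\hat\pi(l)e^{\eta_l}} .
\]
As a function of $(\bxi,\boldsymbol\eta)$, $\log w_j$ is an affine function minus a log-sum-exp of affine functions, and so is concave. Gamma densities of shape at least one are log-concave. By the theorem of \citet{P}, integrating a log-concave function over some of its variables preserves log-concavity. Hence $\partial_j\Phi$ is log-concave when the sums in \eqref{A} are finite, and by a pointwise limit in general. So Lemma~\ref{sweep} applies to $\Phi$.

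Fix $(i,\ell)$ and take $a_j=a_{i\ell j}$ in that lemma. Then $P_j(y)$ is the expectation of $\hat\pi(j)$ when $X_{i\ell}$ is replaced by $X_{i\ell}+y$, and
\[
V(0)=\frac{4b_{i\ell}^2}{\beta^2}\E[\Var(\theta_i)].
\]
The function $h_j$ is nonincreasing. It takes values in $[a_j-1,a_j]$, because $a_j-h_j$ is a convex combination of $a_1,\dots,a_m\in[0,1)$.

A gamma variable $X$ of shape $k$ satisfies $\E[Xg(X)]=k\int_0^\infty e^{-y}\E g(X+y)\,dy$ for bounded $g$, since both sides equal $k$ times the mean of $g$ under shape $k+1$. Hence the number $x_0$ that Lemma~\ref{ode} associates with $P_j$ is $x_{i\ell j}$. The functions $V$ and $V'$ are bounded. For any $\gamma\ge1$, integration by parts followed by Lemmas~\ref{sweep} and~\ref{ode} yields
\begin{equation}\label{t3}
\begin{aligned}
\frac{4b_{i\ell}^2}{\beta^2}\E[\Var(\theta_i)]
&=\int_0^\infty e^{-\kappa y}\big[\alpha\kappa V-(V'-tV)\big]\,dy\\
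&\ge\sum_ja_j\int_0^\infty e^{-\kappa y}P_j\,\psi(h_j)\,dy
\ \ge\ \sum_jp_j\,a_{i\ell j}\,\phi_\gamma(x_{i\ell j}).
\end{aligned}
\end{equation}

\paragraph{Conclusion.} Let $\gamma_\ell\ge1$ be any numbers with $\sum_\ell\gamma_\ell k_{i\ell}b_{i\ell}^2\le c$ for all $i$. Multiply \eqref{t3}, taken with $\gamma=\gamma_\ell$, by $\gamma_\ell k_{i\ell}$. Sum over $i$ and $\ell\le L$, and combine with \eqref{t1} and \eqref{t2}. As the series \eqref{A} converge in mean square, we obtain
\begin{equation}\label{fin}
\Omega\le\sum_{i,j}p_j\limsup_{L\to\infty}\sum_{\ell\le L}k_{i\ell}\,\Delta_{\gamma_\ell}(a_{i\ell j},x_{i\ell j}).
\end{equation}

In case (a), take $\gamma_\ell=c/\sigma^2$ for all $\ell$. The terms with $x_{i\ell j}\le t$ are nonpositive by Lemma~\ref{elem}. For the others $\phi_\gamma(x)=x$, so they are nonpositive by \eqref{G}, since $0\le a_{i\ell j}\le rb$ and $J\ge0$.

In case (b), take $\gamma_1=1+(c-\sigma^2)/(k_1b^2)$ and $\gamma_\ell=1$ for $\ell\ge2$, so that $\sum_\ell\gamma_\ell k_\ell b_\ell^2=c$. Fix $i$ and $j$. We can write $a_{i\ell j}=b_\ell u$ with $u\in[0,r]$ independent of $\ell$, and $x_{i\ell j}=b_\ell\lambda_\ell$. For $\ell\ge2$ we have $b_\ell u\le1/2$, so these terms of \eqref{fin} are nonpositive by Lemma~\ref{elem}. The first term is also nonpositive if $b\lambda_1\le1-\gamma_1^{-2}$.

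Suppose then that $b\lambda_1>1-\gamma_1^{-2}$, and in particular $\lambda_1>0$. Let $\bar P(y)$ be the expectation of $\hat\pi(j)$ when $\xi_i$ is replaced by $\xi_i+y$. By \eqref{xy}, $\lambda_\ell$ is the mean of the nonincreasing function $\bar P'/\bar P$ under the density proportional to $e^{-y/b_\ell}\bar P(y)$ on $[0,\infty)$. These densities increase stochastically with $b_\ell$, so $\lambda_\ell\ge\lambda_1$. By the monotonicity in Lemma~\ref{elem}, replacing each $\lambda_\ell$ by $\lambda_1$ can only increase the sum over $\ell$. This sum is therefore at most
\[
\sum_\ell k_\ell\Big[b_\ell u\Big(\frac{b_\ell\lambda_1}{1-b_\ell\lambda_1}-\gamma_\ell b_\ell\lambda_1\Big)-J(b_\ell\lambda_1)\Big]
=u\big(\Lambda'(\lambda_1)-c\lambda_1\big)-K(\lambda_1).
\]
The last quantity is nonpositive by \eqref{N}, since $0\le u\le r$ and $K\ge0$. Thus \eqref{goal} holds in both cases. \qed

\end{document}
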